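# Best Covers of the Pareto Front from Stochastic Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Given noisy samples of $K$ operating points with $D$ objectives, we ask for $k$ points that cover the Pareto front as well as any $k$ points do, up to an error $\epsilon$. Estimating every point takes order $K\epsilon^{-2}\log(KD/\delta)$ samples, and the best cover can depend on a constant fraction of the points. Nevertheless, we show that order
$$K\epsilon^{-2}\log(kD\log(K)/\delta)+K\epsilon^{-1}\log K$$
samples suffice. The same method solves every Lipschitz min-max problem over the operating points, at a cost that is doubly logarithmic in the number of possible answers. The second term vanishes if the covering radius may be doubled, and in general it is necessary for every smaller factor. When $k$ and $D$ are at least of order $\log K$, we prove matching lower bounds for all approximation factors. The algorithm rests on a list estimator for mean vectors, which may have other uses.

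## 1 INTRODUCTION

With many objectives, most operating points tend to be Pareto optimal, while a decision maker can inspect only a few. It is then natural to ask for a small set of points that nearly dominates all others. For exactly known objective values, this problem was studied by Vassilvitskii and Yannakakis (2005) and by Diakonikolas and Yannakakis (2009).

Auer et al. (2016) posed the problem of finding a minimal cover of the Pareto front from bandit feedback. Their algorithm identifies the whole front and then thins it out. The resulting points are well separated, but their number is not compared with that of a smallest cover. Later work considered relaxed identification of the front (Kone et al., 2023) and the exact sample complexity of identification as $\delta\to0$ (Crepon et al., 2024; Kone et al., 2025). For learning a best cover with $k$ points, the strongest general worst-case bound we know of is $O(K\epsilon^{-2}\log(KD/\delta))$, from uniform sampling and a union bound.

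For a single objective, the union bound is wasteful. A nearly best arm can be found with $\Theta(K\epsilon^{-2}\log(1/\delta))$ samples (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004). Similar bounds hold for the best $k$ arms (Kalyanakrishnan and Stone, 2010; Kalyanakrishnan et al., 2012) and for skylines (Cheu et al., 2018). In these problems a few arms determine the answer, and the algorithms pay the logarithm of their number. A best cover need not be determined by a few points: Example 2 has $\Omega(K)$ points, each of which is the only evidence against some wrong answer.

We show that the union bound can still be moved out of the leading term in $1/\epsilon$. Two ideas are involved. First, even a misleading sample yields a short list of vectors that contains the true mean, so we know the few ways in which each point may have misled us. Second, these lists tell us where to look for overlooked evidence against a proposed cover. The result applies to arbitrary Lipschitz min-max problems.

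The gain over uniform sampling is at most a factor of order $\log K$, and our lower bounds show that no larger gain is possible. The upper and lower bounds match when $k$ and $D$ are at least of order $\log K$. For smaller $k$ and $D$, we do not know whether the terms $K\epsilon^{-2}\log\log K$ and $K\epsilon^{-1}\log K$ are best possible. The running time is exponential in $k$, and the problem is NP-hard already without noise (Diakonikolas and Yannakakis, 2009).

Section 2 defines covers and min-max problems, and Section 3 describes the learning task. Section 4 presents the algorithm and the main theorem, which is proved in Section 5. Section 6 gives the lower bounds. Section 7 treats approximate covers and combines all bounds.

## 2 PRELIMINARIES

There are $K\ge3$ operating points, indexed by $[K]=\{1,\dots,K\}$, with mean vectors $\boldsymbol y_i\in[0,1]^D$. We write $\|\cdot\|$ for the maximum norm, also for tuples of vectors. As in Auer et al. (2016),
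$$M(i,j)=\max\{0,\max_d\,(y_i^d-y_j^d)\}$$
measures how far $j$ is from weakly dominating $i$. This function is asymmetric and satisfies the triangle inequality.

**Definition 1.** *The radius of a set $P\subseteq[K]$ and the best radius for $k$ points are*
$$\rho(P)=\max_{i\in[K]}\min_{j\in P}M(i,j),\qquad \rho_k=\min_{1\le|P|\le k}\rho(P).$$

Restricting the maximum to Pareto optimal points does not change $\rho(P)$. We treat the minimization of $\rho$ as a special case of the following problem.

**Definition 2.** *A min-max problem consists of $N$ known hypotheses. Each hypothesis $h$ has a tuple $I_h$ of $k\ge0$ operating points, called its centers, and a real function $\varphi_h$ on $[0,1]^D\times([0,1]^D)^k$ with*
$$|\varphi_h(\boldsymbol z;Z)-\varphi_h(\boldsymbol z';Z')|\le\|\boldsymbol z-\boldsymbol z'\|+\|Z-Z'\|.$$
*The cost of $h$ is $F(h)=\max_{i\in[K]}\varphi_h(\boldsymbol y_i;\boldsymbol y_{I_h})$, and $F^*=\min_hF(h)$.*

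**Example 1.** *For covers, take all $N=K^k$ tuples of centers and*
$$\varphi(\boldsymbol z;\boldsymbol z_1,\dots,\boldsymbol z_k)=\min_a\max\{0,\max_d(z^d-z_a^d)\}.$$
*Other instances are $k$-center clustering in the maximum norm, and choosing $k$ points with the smallest worst-case regret over all convex combinations of the objectives. With $k=0$ we obtain robust optimization over $N$ decisions and $K$ noisy scenarios.*

## 3 SETTING AND APPROXIMATE COVERS

Sampling point $i$ returns an independent vector in $[0,1]^D$ with mean $\boldsymbol y_i$, drawn from a fixed unknown distribution. Its coordinates may be arbitrarily dependent. An algorithm samples adaptively, and its sample complexity is the largest number of samples that it may take. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

**Success Condition with factor $\alpha\ge1$:** The algorithm outputs a set $P$ with

(a) $|P|\le k$,

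(b) $\rho(P)\le\alpha\rho_k+\epsilon$.

Let $n_\alpha=n_\alpha(K,D,k,\epsilon,\delta)$ be the smallest sample complexity of an algorithm that meets this condition with probability $1-\delta$ on every instance. Our main interest is in $\alpha=1$. The next example shows why this case is difficult.

**Example 2.** *Let $2\le m\le k$ and $0<r\le1/4$. Use $2\lceil\log_2k\rceil$ objectives to encode $k$ locations, each as a binary string followed by its complement. Add $2m$ objectives indexed by $(a,b)\in[m]\times\{0,1\}$. The operating points are as follows.*

- *At each location $a\le m$ there are two points $c_{a,0}$ and $c_{a,1}$. The added objectives of $c_{a,b}$ equal $r$, except that objective $(a,b)$ is $0$.*
- *At each location $a>m$ there is one point, whose added objectives are $0$.*
- *For each word $w\in\{0,1\}^m$ except one word $w^*$, there is a point $x_w$. It has value $2r$ in the objectives $(a,w_a)$, $a\in[m]$, and $0$ in all other objectives.*
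- *All remaining points are zero vectors.*

*A set of $k$ points with radius below $2r$ must use every location once, and so it spells a word $w$. Its distance from $x_w$ is $2r$, and its distance from every other point is at most $r$. Thus $\rho_k\le r$, and only the set that spells $w^*$ has radius below $2r$. Every other word is ruled out by a single point, and there can be $\Omega(K)$ such words.*

## 4 ALGORITHM FOR BEST COVERS

We state the algorithm for a general min-max problem. Put
$$\eta=\frac\epsilon{14},\quad\beta=\frac\delta8,\quad\ell=\Big\lceil\log_2\frac{NK}\beta\Big\rceil,\quad\Lambda=\frac{20(k+1)\ell^4}{\beta^2},\quad p=\frac{\beta}{70\,\ell^2\Lambda}.$$
An estimate of $\boldsymbol y_i$ is *accurate* if it is within distance $\eta$ of $\boldsymbol y_i$. We use three kinds of estimates, each computed from fresh samples.

A *rough estimate* is the mean of $\lceil\ln(2D/p)/(2\eta^2)\rceil$ samples.

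To *certify* point $i$ is to compute the mean $\bar{\boldsymbol y}_i$ of $\lceil\ln(2KD/\beta)/(2\eta^2)\rceil$ samples. If $i$ is already certified, nothing is done.

A *list estimate* uses $n$ samples, where
$$m=\min\Big\{\Big\lfloor\frac1{2\eta}\Big\rfloor,\Big\lceil\frac{\ln K}{\ln(8D)}\Big\rceil\Big\},\qquad n=\Big\lceil\frac4{\eta^2}\Big(\ln(16D^2)+\frac{\ln K}m\Big)\Big\rceil.\tag{1}$$
Let $\hat{\boldsymbol x}$ be their mean and $\hat C$ their empirical covariance matrix, normalized by $n$. Consider every sequence of $j<m$ vectors from $\{\pm\eta\boldsymbol e_1,\dots,\pm\eta\boldsymbol e_D\}$, including the empty sequence, and let $\boldsymbol u$ be its sum. For each such sequence, the list contains
$$\boldsymbol z(\boldsymbol u)=\hat{\boldsymbol x}+4\hat C\boldsymbol u,$$
clipped to $[0,1]^D$, with weight $\frac12(4D)^{-j}$. We regard the list as a measure $\mu$. Its total weight is at most $1$.

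The algorithm works with *candidates*. A candidate is a hypothesis together with a guess of its cost, and it is represented by a 1-Lipschitz function $f$. A point $i$ for which $f(\boldsymbol y_i)$ is clearly positive is evidence against the candidate.

**Algorithm 1** for min-max problems

If $K<(k+1)\ell$, certify all points and output the empirically best hypothesis and its empirical cost. Otherwise put $s=\lceil K/\ell\rceil$ and proceed as follows.

1. Compute rough estimates $\tilde{\boldsymbol y}_i$ of all points. For each hypothesis $h$ and each $j\in[K]$, create a candidate $f$ with
$$r_f=\varphi_h(\tilde{\boldsymbol y}_j;\tilde{\boldsymbol y}_{I_h}),\qquad f(\boldsymbol z)=\varphi_h(\boldsymbol z;\tilde{\boldsymbol y}_{I_h})-r_f-3\eta.$$
Sort the $NK$ candidates by increasing $r_f$.

2. Draw $s$ points uniformly with replacement and certify them. Let $V_1$ be the set of candidates with $f(\bar{\boldsymbol y}_i)\le\eta$ for all drawn points $i$.

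3. For $t=1,2,\dots$, while $V_t\ne\emptyset$:
   - Let $q_t(\boldsymbol z)$ be the fraction of $g\in V_t$ with $g(\boldsymbol z)>3\eta$. For a list $\mu$, define
$$a_{t,f}(\mu)=\sum_{\boldsymbol z:\,f(\boldsymbol z)>3\eta}\frac{\mu(\boldsymbol z)}{1+Kq_t(\boldsymbol z)}.$$
   - Draw $s$ points uniformly with replacement and compute a fresh list for each draw.
   - For each $f\in V_t$, sum $a_{t,f}$ over these lists. If the sum is at most $2$, set $t(f)=t$. Otherwise put $f$ into $V_{t+1}$.

4. Compute a fresh list $\mu_i$ and a fresh rough estimate $\hat{\boldsymbol y}_i$ for each point. For $f\in V_1$, define the *score*
$$b_f(i)=a_{t(f),f}(\mu_i)+1/K.$$
Call $i$ a *suspect* for $f$ if $f(\hat{\boldsymbol y}_i)>5\eta$. Reject every candidate that has a suspect with score at least $1/\Lambda$.

5. From now on, also reject $f$ as soon as $f(\bar{\boldsymbol y}_i)>5\eta$ for a certified point $i$, or $\|\bar{\boldsymbol y}_i-\tilde{\boldsymbol y}_i\|>2\eta$ for a certified center $i$ of $f$. The *leader* is the first candidate in $V_1$ that is not rejected.

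6. Let $T=\lceil K/((k+1)\ell)\rceil$ and draw $\tau$ uniformly from $[T]$. Perform $\tau-1$ rounds. In a round with leader $f$, choose an uncertified suspect for $f$ if there is one. Otherwise draw a point $i$ with probability proportional to $b_f(i)$. Certify the chosen point and the centers of $f$.

**Output:** the hypothesis of the leader $f$ and the number $r_f$. If there is no leader at some time, stop with an arbitrary output.

The algorithm can afford to certify only $O(K/\ell)$ points, and the scores tell it which ones to try. A vector $\boldsymbol z$ that would rule out many candidates is discounted by $q_t(\boldsymbol z)$. The reason is that after Step 2, only few points can really lie near such vectors. Normalizations of this kind are familiar from sensitivity sampling (Langberg and Schulman, 2010). Step 2 is the constraint sampling of Clarkson (1995).

**Theorem 3.** *For every min-max problem, with probability $1-\delta$, Algorithm 1 outputs a hypothesis $h$ and a number $r$ with $F(h)\le F^*+\epsilon$ and $|r-F^*|\le\epsilon$. Its sample complexity is*
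$$O\Big(\frac K{\epsilon^2}\log\frac{(k+1)D\log(NK)}\delta+\frac K\epsilon\log K\Big).$$
*In particular,*
$$n_1=O\Big(\frac K{\epsilon^2}\log\frac{kD\log K}\delta+\frac K\epsilon\log K\Big).$$

## 5 ANALYSIS OF ALGORITHM 1

We begin with the list estimates. The sparse greedy descent in the following proof is in the spirit of the covering number bounds of Zhang (2002).

**Lemma 4.** *Let $w$ be the total weight of the accurate vectors in a list estimate, and let $W=\min\{K,1/w\}$. Then $\mathbb E[W]\le5$. The estimate takes $O(\epsilon^{-2}\log(2D)+\epsilon^{-1}\log K)$ samples.*

*Proof.* By (1), $(\ln K)/m\le\max\{4\eta\ln K,\ln(8D)\}$, which gives the number of samples.

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be the samples and $\boldsymbol y$ their expectation. Define
$$\Phi(\boldsymbol u)=\langle\boldsymbol u,\hat{\boldsymbol x}-\boldsymbol y\rangle+2\boldsymbol u^\top\hat C\boldsymbol u.$$
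Its gradient is $\boldsymbol z(\boldsymbol u)-\boldsymbol y$. If coordinate $d$ of the gradient exceeds $\eta$ in absolute value, then one of the steps $\pm\eta\boldsymbol e_d$ decreases $\Phi$ by at least $\eta^2-2\eta^2\hat C_{dd}\ge\eta^2/2$.

Start at $\boldsymbol u=0$ and take such steps until $\boldsymbol z(\boldsymbol u)$ is accurate or $m$ steps have been taken. Let $J$ be the number of steps. If $J\ge j$, then one of $(2D)^j$ fixed vectors $\boldsymbol u$, each with $\|\boldsymbol u\|_1\le j\eta\le1/2$, satisfies $\Phi(\boldsymbol u)\le-j\eta^2/2$.

Fix such a $\boldsymbol u$ and put $G_t=\langle\boldsymbol u,\boldsymbol X_t-\boldsymbol y\rangle\in[-\frac12,\frac12]$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we have $\mathbb E[e^{-G_t-G_t^2}]\le1$. Markov's inequality then gives
$$\Pr\Big[\frac1n\sum_t(G_t+G_t^2)\le-x\Big]\le e^{-nx}.\tag{2}$$
Let $A=\langle\boldsymbol u,\hat{\boldsymbol x}-\boldsymbol y\rangle$. The average in (2) equals $A+A^2+\boldsymbol u^\top\hat C\boldsymbol u$. If $\Phi(\boldsymbol u)\le0$, then $A\in[-\frac12,0]$, so that $A+A^2\le A/2$ and the average is at most $\Phi(\boldsymbol u)/2$. By (1), (2) and a union bound, for $0\le j\le m$,
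$$\Pr[J\ge j]\le(2D)^je^{-nj\eta^2/4}\le(8D)^{-j}K^{-j/m}.$$
Clipping preserves accuracy, so $J=j<m$ implies $1/w\le2(4D)^j$. Hence
$$\mathbb E[W]\le\sum_{j<m}2(4D)^j(8D)^{-j}+K\Pr[J=m]\le5.\qquad\square$$

For the next three lemmas assume $K\ge(k+1)\ell$. By Hoeffding's inequality, each rough estimate is inaccurate with probability at most $p$. We imagine that the samples for certifying all points are drawn in advance.

Fix an optimal hypothesis $h^*$ and a point $j^*$ that attains the maximum in $F(h^*)$. Let $f^*$ be the candidate created from $(h^*,j^*)$.

**Lemma 5.** *With probability $1-3\beta$, all of the following hold.*

*(a) All $\bar{\boldsymbol y}_i$ are accurate.*

*(b) $r_{f^*}\le F^*+2\eta$, and $f^*(\boldsymbol y_i)\le0$ for all $i$. The candidate $f^*$ belongs to $V_1$ and is never rejected by Step 5.*

*(c) Every $f\in V_1$ has at most $\ell^2$ points $i$ with $f(\boldsymbol y_i)>2\eta$.*

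*Proof.* Statement (a) fails with probability at most $\beta$, by Hoeffding's inequality.

Except with probability $(k+1)p\le\beta$, the estimates $\tilde{\boldsymbol y}$ of $j^*$ and of the centers of $h^*$ are accurate. Then $|r_{f^*}-F^*|\le2\eta$, and
$$f^*(\boldsymbol y_i)\le(F^*+\eta)-(F^*-2\eta)-3\eta=0.$$
Together with (a), this gives (b).

Suppose that a candidate has more than $\ell^2$ points with $f(\boldsymbol y_i)>2\eta$. Step 2 misses all of them with probability at most $e^{-s\ell^2/K}\le e^{-\ell}$. If it draws one and (a) holds, the candidate is not in $V_1$. Since $NKe^{-\ell}\le\beta$, statement (c) follows. $\square$

Next we show that most evidence receives a large score. Let $w_i$ and $W_i$ be the quantities of Lemma 4 for the list $\mu_i$, and put
$$Q_i=1+K\sum_t\frac{|\{g\in V_t:g(\boldsymbol y_i)>2\eta\}|}{|V_t|},\qquad R_i=Q_iW_i,\qquad\bar R=\frac{10\ell^3}\beta.$$
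The sum ranges over the nonempty sets $V_t$.

**Lemma 6.** *With probability $1-5\beta$, the conclusions of Lemma 5 hold together with the following.*

*(a) $\sum_ib_f(i)\le33\ell^2$ for all $f\in V_1$.*

*(b) If $f\in V_1$ and $f(\boldsymbol y_i)>4\eta$, then $b_f(i)\ge1/R_i$.*

*(c) $\sum_iR_i\le K\bar R$.*

*Proof.* For every list $\mu$, we have $a_{t,f}(\mu)\in[0,1]$ and
$$\frac1{|V_t|}\sum_{f\in V_t}a_{t,f}(\mu)=\sum_{\boldsymbol z}\frac{\mu(\boldsymbol z)q_t(\boldsymbol z)}{1+Kq_t(\boldsymbol z)}\le\frac1K.$$
So the sums tested in Step 3 have average at most $s/K\le1$ over $f\in V_t$. It follows that $|V_{t+1}|\le|V_t|/2$. Thus Step 3 has at most $\ell$ iterations, and $\sum_t|V_t|\le2NK$.

(a) Condition on everything before iteration $t$. For $f\in V_t$, let $\bar A_{t,f}$ be the sum over $i\in[K]$ of the expectation of $a_{t,f}$ on a fresh list for point $i$. The sum tested in Step 3 has independent terms in $[0,1]$ and mean $s\bar A_{t,f}/K\ge\bar A_{t,f}/\ell$. If $\bar A_{t,f}>16\ell^2$, the Chernoff bound shows that this sum is at most $2$ with probability at most $e^{-2\ell}$.

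Now condition on Steps 1–3. If $\bar A_{t(f),f}\le16\ell^2$, the Chernoff bound shows that $\sum_ia_{t(f),f}(\mu_i)>32\ell^2$ with probability at most $e^{-2\ell}$. Altogether, (a) fails with probability at most $3NKe^{-2\ell}\le\beta$.

(b) Let $\boldsymbol z$ be an accurate vector in $\mu_i$. Then $f(\boldsymbol z)>3\eta$. Also, $g(\boldsymbol z)>3\eta$ implies $g(\boldsymbol y_i)>2\eta$, so $1+Kq_{t(f)}(\boldsymbol z)\le Q_i$. Since $Q_i\ge1$,
$$b_f(i)\ge\max\{w_i/Q_i,\,1/K\}\ge1/R_i.$$

(c) Lemma 5(c) gives $\sum_iQ_i\le K+K\ell^3\le2K\ell^3$. The numbers $Q_i$ are determined before the lists $\mu_i$ are drawn. By Lemma 4, the conditional expectation of $\sum_iR_i$ is therefore at most $10K\ell^3$. By Markov's inequality, (c) fails with probability at most $\beta$. $\square$

Let $\mathcal G$ be the event of Lemma 6. This event and the numbers $R_i$ are independent of the estimates $\hat{\boldsymbol y}_i$.

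Call a candidate $f$ *wrong* if $f(\boldsymbol y_i)>6\eta$ for some point $i$, or if $\|\tilde{\boldsymbol y}_i-\boldsymbol y_i\|>3\eta$ for one of its centers. For the analysis, let Step 6 run for all $T$ rounds, or until there is no leader. Let $Z$ be the number of rounds that start with a wrong leader.

**Lemma 7.** $\mathbb E[Z\mathbf 1_{\mathcal G}]\le\beta T$.

*Proof.* Assume $\mathcal G$. Call a point $i$ *exceptional* if $\tilde{\boldsymbol y}_i$ or $\hat{\boldsymbol y}_i$ is inaccurate, or if $R_i>\Lambda$. Consider a round with a wrong leader $f$. There are three cases.

*Case 1: a center $i$ of $f$ has $\|\tilde{\boldsymbol y}_i-\boldsymbol y_i\|>3\eta$.* This center is exceptional. It is uncertified, since otherwise Step 5 would have rejected $f$. The round certifies it.

*Case 2: the round chooses an uncertified suspect $i$.* Since $f$ survived Step 4, we have $b_f(i)<1/\Lambda$. If $\hat{\boldsymbol y}_i$ is accurate, then $f(\boldsymbol y_i)>4\eta$, and Lemma 6(b) gives $R_i>\Lambda$. So $i$ is exceptional in any case.

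*Case 3: neither of the above.* Let $x$ be the first point with $f(\boldsymbol y_x)>6\eta$. By Step 5, it is uncertified. Hence it is not a suspect, and so $\hat{\boldsymbol y}_x$ is inaccurate. The round draws a random point, and by Lemma 6(a,b) it draws $x$ with probability at least $1/(33\ell^2R_x)$. We charge the round to $x$.

Each round in Cases 1 and 2 certifies a new exceptional point. By Lemma 6(c), these rounds contribute at most $2pK+K\bar R/\Lambda$ to $\mathbb E[Z\mathbf 1_{\mathcal G}]$.

In Case 3, no round is charged to $x$ after $x$ has been drawn. Given all estimates and lists, the expected number of rounds charged to $x$ is thus at most $33\ell^2R_x$, and it is zero if $\hat{\boldsymbol y}_x$ is accurate. As $\hat{\boldsymbol y}_x$ is independent of $R_x\mathbf 1_{\mathcal G}$, these rounds contribute at most $33p\ell^2K\bar R$.

By the choice of $p$ and $\Lambda$, the total is at most
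$$\frac{K\bar R}\Lambda+35p\ell^2K\bar R\le\frac{2K\bar R}\Lambda=\frac{\beta K}{(k+1)\ell}\le\beta T.\qquad\square$$

**Proof of Theorem 3.** If $K<(k+1)\ell$, all empirical costs are within $2\eta$ of the true costs with probability $1-\beta$. The sample bound holds because $\log K\le\log((k+1)\ell)$.

Otherwise, on $\mathcal G$ at most $33\ell^2\Lambda$ points have $b_{f^*}(i)\ge1/\Lambda$. A suspect for $f^*$ has an inaccurate estimate $\hat{\boldsymbol y}_i$, and these estimates are independent of the scores. So the probability that $\mathcal G$ holds and Step 4 rejects $f^*$ is at most $33\ell^2\Lambda p\le\beta$.

The output is the leader at the start of the uniformly random round $\tau$. By Lemma 7, the probability that $\mathcal G$ holds and this leader is wrong is at most $\beta$.

Hence, with probability $1-7\beta$, the output $f$ is not wrong and does not come after $f^*$ in the order. Its hypothesis $h$ satisfies
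$$F^*\le F(h)\le\max_i\varphi_h(\boldsymbol y_i;\tilde{\boldsymbol y}_{I_h})+3\eta\le r_f+12\eta\le F^*+14\eta.$$
This proves both accuracy claims.

The algorithm computes $2K$ rough estimates, each from $O(\epsilon^{-2}\log((k+1)D\ell/\delta))$ samples. It computes at most $\ell s+K\le3K$ lists. It certifies at most $s+(k+1)T\le4K/\ell$ points, each with $O(\epsilon^{-2}(\ell+\log D))$ samples. Adding these costs and using Lemma 4 gives the bound. $\square$

**Remark 8.** Suppose that a radius $\epsilon_0$ is prescribed, and that the smallest cover of radius $\epsilon_0$ has $k^*\le k$ points. In Step 1, create one candidate for each set of at most $k$ points, put $r_f=\epsilon_0$, and sort by cardinality. The same proof then gives a set $P$ with $|P|\le k^*$ and $\rho(P)\le\epsilon_0+\epsilon$, within the same sample bound.

**Remark 9.** For Gaussian samples with known covariance matrices $\Sigma_i$ whose diagonal entries are at most $1/4$, the term $K\epsilon^{-1}\log K$ can be dropped. Replace $\hat C$ by $\Sigma_i$ in the list estimate, and clip all final estimates to the cube. The Gaussian moment generating function gives $\Pr[\Phi(\boldsymbol u)\le-x]\le e^{-nx}$ for every $\boldsymbol u$. Thus the restriction $m\le1/(2\eta)$ in (1) is not needed.

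## 6 LOWER BOUNDS

The first bound concerns the leading term. It holds for every approximation factor.

**Theorem 10.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $\epsilon\le1/8$, $K\ge4k$ and $D\ge3$. Assume that $k\epsilon\le1$ or $D\ge3\lceil\log_2k\rceil$. Then for all $\alpha\ge1$,*
$$n_\alpha\ge c\,\frac K{\epsilon^2}\log\frac{kD}\delta.$$

*Proof.* Form $k$ groups of $g=\lfloor K/k\rfloor\ge4$ points, and let all other points be zero. The first $\lfloor2D/3\rfloor$ objectives are deterministic and place different groups at distance $M>\epsilon$ from each other. To do so, use equally spaced points on the segment from $(0,1)$ to $(1,0)$, or the locations of Example 2.

The other $D'=\lceil D/3\rceil$ objectives are independent fair bits, with the following exception. Independently for each group, with probability $1/2$, a uniformly chosen objective of a uniformly chosen point has mean $1/2+2\epsilon$. We call this point *special*. Then $\rho_k=0$. A successful output has exactly one point from each group and contains all special points.

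Let $u=\ln\max\{k/\delta,D\}$, $t_0=u/(64\epsilon^2)$ and $\gamma=\sqrt{\delta/k}$. Suppose that an algorithm takes at most $kgt_0/100$ samples. We show that it fails with probability greater than $\delta$.

Write the bits of point $i$ as signs $\xi_{i,v}^d$, where $v$ numbers the samples. The likelihood ratio of $i$ being special, after $t$ samples, is
$$L_i(t)=\frac1{D'}\sum_d\prod_{v\le t}(1+4\epsilon\xi^d_{i,v}).$$
Call $i$ *quiet* if $L_i(t)\ge\gamma$ for all $t\le t_0$. If $\delta_0$ is small enough, a point that is not special is quiet with probability at least $0.99$:

- If $u=\ln(k/\delta)$, Jensen's inequality and $\ln(1+x)\ge x-x^2$ give $\ln L_i(t)\ge S_t-u/4$ for $t\le t_0$. Here $S_t$ is a sum of independent centered terms bounded by $4\epsilon$. By Hoeffding's maximal inequality, $\min_{t\le t_0}S_t\ge-u/4$ except with probability $e^{-u/8}$.
- If $u=\ln D$, then $D\ge1/\delta$. For $t\le t_0$, the martingale $L_i(t)$ has mean $1$ and variance at most $e^{u/4}/D'\le3D^{-3/4}$. By Kolmogorov's inequality, it stays above $1/2\ge\gamma$ except with probability $12D^{-3/4}$.

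Let $N_i$ be the number of samples of point $i$, and let $\bar L_a$ be the average of $L_i(N_i)$ over group $a$. Call group $a$ *unresolved* if it has no special point, $\bar L_a\le100$, at most a quarter of its points are not quiet, and at most a quarter have $N_i>t_0$.

Given that group $a$ has no special point, $\mathbb E[\bar L_a]\le1$ by optional stopping. By Markov's inequality and the sample budget, the expected fraction of unresolved groups is at least $0.5-0.01-0.04-0.04=0.41$. So with probability at least $1/4$, at least $k/5$ groups are unresolved.

Given the observations, the groups are independent under the posterior. We may assume that the output has one point per group. In an unresolved group, at least $g/2-1\ge g/4$ points that are not output have $L_i(N_i)\ge\gamma$. The posterior probability that one of them is special is at least
$$\frac{\gamma/4}{1+\bar L_a}\ge\frac\gamma{404}.$$
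The error probability is therefore at least $\frac14(1-e^{-\gamma k/2020})$. Since $\gamma k\ge\sqrt\delta$, this exceeds $\delta$ when $\delta_0$ is small enough. Finally, $kg\ge K/2$ and $u\ge\frac12\ln(kD/\delta)$. $\square$

The second bound shows that the term $K\epsilon^{-1}\log K$ cannot be removed in general. It comes from points whose means are due to rare events.

**Theorem 11.** *Let $1\le\alpha<2$, $\epsilon\le(2-\alpha)/8$, $\delta\le1/5$, $K\ge4k$ and $D\ge3\lceil\log_2k\rceil$. If*
$$m=\min\{k,\lfloor D/6\rfloor,\lfloor\log_2(K/8)\rfloor\}\ge2,$$
*then*
$$n_\alpha\ge\frac{(2-\alpha)Km}{256\,\epsilon}.$$

*Proof.* Take Example 2 with $r=2\epsilon/(2-\alpha)$, and set any unused objectives to zero. Since $\alpha r+\epsilon<2r$, a successful algorithm identifies $w^*$.

Sampling $x_w$ returns the indicator vector of $\{(a,w_a):a\in[m]\}$ with probability $2r$, and zero otherwise. In the first case we say that $w$ is *seen*. All other points are deterministic. Choose $w^*$ uniformly. Place the points $x_w$ uniformly at random among the $K-k-m\ge K/2$ indices that are not used for the locations.

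Suppose that an algorithm takes at most $Km/(128r)$ samples, and put $t_0=\lfloor m/(8r)\rfloor$. The first $t_0$ samples of a given $x_w$ are all zero with probability $(1-2r)^{t_0}\ge e^{-m/2}$. So this happens for some $w\ne w^*$ with probability at least
$$1-\exp\big(-(2^m-1)e^{-m/2}\big)\ge2/3.$$

Fix the first such $w$. Condition on $w^*$, all sample sequences, the randomness of the algorithm, and the positions of the other points $x_{w'}$. The position of $x_w$ is still uniform among at least $K/4$ indices. Until $w$ is seen, the algorithm runs as if $x_w$ were a zero vector. In that run, at most $K/16$ indices get more than $t_0$ samples. Hence $w$ remains unseen with conditional probability at least $3/4$.

So with probability at least $1/2$, some word besides $w^*$ remains unseen. By symmetry, the posterior distribution of $w^*$ is uniform on the unseen words. The algorithm thus fails with probability at least $1/4>\delta$. $\square$

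## 7 ALGORITHM AND ANALYSIS FOR APPROXIMATE COVERS

The bound of Theorem 11 vanishes at $\alpha=2$. We now show that this reflects the true sample complexity.

### 7.1 Covers of Twice the Best Radius

By the triangle inequality, it is enough to cover the $k$ points of a best cover with radius about $\rho_k$. Only these $k$ points must not be overlooked, so no lists are needed.

**Algorithm 2** for factor $2$

Use the min-max problem of Example 1, with $\eta,\beta,\ell,s$ as before. Put $g=k+\ell^2+1$, $p=\beta/(4g\ell)$ and $T=\lceil K/(g\ell)\rceil$. If $K<2kg\ell/\beta$, certify all points and output the empirically best cover. Otherwise:

1. Run Steps 1 and 2 of Algorithm 1.
2. Compute fresh rough estimates $\hat{\boldsymbol y}_i$. Define suspects and the leader as before, but reject candidates only by the rule of Step 5.
3. Draw $\tau$ uniformly from $[T]$ and perform $\tau-1$ rounds. In each round, certify the centers of the leader and $\ell^2+1$ of its uncertified suspects, or all of them if there are fewer.

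**Output:** the centers of the leader.

**Lemma 12.** *Algorithm 2 meets the success condition with factor $2$ with probability $1-\delta$. Its sample complexity is $O(K\epsilon^{-2}\log(kD\log(K)/\delta))$.*

*Proof.* If $K<2kg\ell/\beta$, the claim follows as in Theorem 3. Otherwise $T\ge2k/\beta$, and at most $s+gT\le4K/\ell$ points are certified. This gives the sample bound.

Let $C$ be a best cover. Lemma 5 still applies, since $(k+1)p\le\beta$. With probability $1-4\beta$, its conclusions hold and $\hat{\boldsymbol y}_j$ is accurate for all $j\in C$. Assume this event.

Call a leader $f$ *wrong* if $f(\boldsymbol y_j)>6\eta$ for some $j\in C$, or if $\|\tilde{\boldsymbol y}_i-\boldsymbol y_i\|>3\eta$ for one of its centers. In the second case, the round certifies a new point with an inaccurate rough estimate. In the first case, $j$ is an uncertified suspect. Then the round certifies $j$, or it certifies $\ell^2+1$ other suspects. By Lemma 5(c), one of those has an inaccurate rough estimate.

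The expected number of wrong rounds on this event is therefore at most $k+2pK\le\beta T$. With probability $1-5\beta$, the output is not wrong and does not come after $f^*$. As in the proof of Theorem 3, its centers $P$ then satisfy
$$\min_{i\in P}M(j,i)\le\rho_k+\epsilon\qquad\text{for all }j\in C.$$
The triangle inequality gives $\rho(P)\le2\rho_k+\epsilon$. $\square$

### 7.2 Sample Complexity for All Approximation Factors

**Theorem 13.** *For every $\alpha\ge1$,*
$$n_\alpha=O\Big(\frac K{\epsilon^2}\log\frac{kD\log K}\delta+(2-\alpha)_+\frac K\epsilon\log K\Big).$$
*Suppose in addition that $K\ge32$, $\log_2K\le k\le K/4$, $D\ge6\log_2K$, $\delta\le\min\{\delta_0,1/5\}$ and $\epsilon\le1/8$. If $\alpha<2$, suppose also that $\epsilon\le(2-\alpha)/8$. Then, with absolute constants,*
$$n_\alpha=\Theta\Big(\frac K{\epsilon^2}\log\frac{kD}\delta+(2-\alpha)_+\frac K\epsilon\log K\Big).$$

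*Proof.* The upper bound follows from Theorem 3 if $\alpha\le3/2$, and from Lemma 12 if $\alpha\ge2$.

For $3/2<\alpha<2$, put $\epsilon'=\epsilon/(8(2-\alpha))\ge\epsilon/4$. Run Algorithm 2 with parameters $\epsilon/2$ and $\delta/2$ to obtain a set $P$. If $\rho_k\le4\epsilon'$, then
$$\rho(P)\le2\rho_k+\epsilon/2\le\alpha\rho_k+\epsilon.$$
In particular, we may output $P$ if $\epsilon'>1$.

Otherwise, run Algorithm 1 with parameters $\epsilon'$ and $\delta/2$. This gives a set $P'$ and a number $r$ with $|r-\rho_k|\le\epsilon'$. If $r\le3\epsilon'$, then $\rho_k\le4\epsilon'$ and we output $P$. If $r>3\epsilon'$, then $\rho_k\ge2\epsilon'$ and we output $P'$, which satisfies
$$\rho(P')\le\rho_k+\epsilon'\le\tfrac32\rho_k\le\alpha\rho_k.$$
The two runs together stay within the stated bound.

Under the additional assumptions, $\log\log K=O(\log k)$, and the number $m$ in Theorem 11 is of order $\log K$. Theorems 10 and 11 then match the two terms of the upper bound. $\square$

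## References

Peter Auer, Chao-Kai Chiang, Ronald Ortner, and Madalina M. Drugan. Pareto front identification from stochastic bandit feedback. In *AISTATS*, 2016.

Albert Cheu, Ravi Sundaram, and Jonathan Ullman. Skyline identification in multi-armed bandits. In *IEEE International Symposium on Information Theory*, 2018.

Kenneth L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

Élise Crepon, Aurélien Garivier, and Wouter M. Koolen. Sequential learning of the Pareto front for multi-objective bandits. In *AISTATS*, 2024.

Ilias Diakonikolas and Mihalis Yannakakis. Small approximate Pareto sets for biobjective shortest paths and other problems. *SIAM Journal on Computing*, 39(4):1340–1371, 2009.

Eyal Even-Dar, Shie Mannor, and Yishay Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

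Shivaram Kalyanakrishnan and Peter Stone. Efficient selection of multiple bandit arms: Theory and practice. In *ICML*, 2010.

Shivaram Kalyanakrishnan, Ambuj Tewari, Peter Auer, and Peter Stone. PAC subset selection in stochastic multi-armed bandits. In *ICML*, 2012.

Cyrille Kone, Emilie Kaufmann, and Laura Richert. Adaptive algorithms for relaxed Pareto set identification. In *NeurIPS*, 2023.

Cyrille Kone, Marc Jourdan, and Emilie Kaufmann. Pareto set identification with posterior sampling. In *AISTATS*, 2025.

Michael Langberg and Leonard J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

Shie Mannor and John N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5:623–648, 2004.

Sergei Vassilvitskii and Mihalis Yannakakis. Efficiently computing succinct trade-off curves. *Theoretical Computer Science*, 348:334–356, 2005.

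Tong Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.
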